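# GENERIC CONVERGENCE AND FAILURE THEOREMS FOR THE PURE GAUSS–NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider the unregularized Gauss–Newton method for smooth proper models with $n\ge2$ parameters and $m\ge n$ observations, in an arbitrary norm, with exact line search or Armijo backtracking (Armijo constant at most $1/2$). For an open dense set of models, all runs converge for all data if and only if the Jacobian has full rank everywhere. Global convergence is therefore generic exactly when $m\ge2n$. In Chebyshev approximation with basic solutions of the linear subproblems, failure occurs on an open set of problems and starting points for every $m<2n$. The same holds for least squares with exact line search if $m\le n+1$.*

## 1 Introduction

Our notation is adapted from POWELL [10] and SCHABACK [12]. Let $m\ge n\ge2$, let $\|.\|$ be any norm on $\mathbf R^m$, and write $|.|$ for Euclidean norms. A **model** is a $C^\infty$ map
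$$f:\mathbf R^n\to\mathbf R^m\quad\text{with}\quad \|f(x)\|\to\infty\ \text{ for }|x|\to\infty .$$
For data $y\in\mathbf R^m$ the error is $F(x):=\|f(x)-y\|$. Its stationary points are the zeros of
$$\psi(x):=F(x)-\min_{|s|\le1}\|f(x)-y+\nabla f(x)s\|.$$

The **pure Gauss–Newton method** takes a minimizer $d$ of $\|f(x)-y+\nabla f(x)d\|$ over all of $\mathbf R^n$, with gain
$$G(x):=F(x)-\|f(x)-y+\nabla f(x)d\|\ \ge\ \psi(x),$$
and moves to $x_+:=x+td$. It rests at $x$ if $G(x)=0$. We fix $\nu\in(0,1)$ and $\gamma\in(0,1/2]$ and consider two stepsize rules:

- **(E)** $t$ minimizes $F(x+td)$ on $[0,1]$.
- **(A)** $t$ is the largest of $1,\nu,\nu^2,\dots$ that passes the test
$$F(x+td)\le F(x)-\gamma tG(x).\tag{1}$$

The method is **globally convergent** for $(f,y)$ if $\psi(x_k)\to0$ in every run, that is, for every starting point and every choice among the minimizers.

The classical convergence theorems for this method assume full rank of $\nabla f$ or more (HARTLEY [5], OSBORNE and WATSON [8]; see also [11]). Regularized and trust–region methods need no such assumption [10], [12], and their complexity is studied in [2] and [14]. For the pure method, SCHABACK [12, Theorem 5.1] notes that convergence cannot be proved without information on the length of $d$.

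Failures are known. POWELL [9] found convergence to a nonstationary point for $m=n=2$, and BYRD, MARAZZI and NOCEDAL [1] analysed this effect for Newton iterations. MASCARENHAS [7] constructed divergent Gauss–Newton sequences. For $m>n$, however, a generic Jacobian loses rank only on a set of codimension $m-n+1\ge2$. One might therefore hope that the iterates pass this set by, and that overdetermined counterexamples disappear under perturbation.

We show that they do not. For generic models the rank hypothesis is necessary as well as sufficient, in every norm (Theorem 2.2). This gives the threshold $m=2n$ (Theorem 2.3). For the Chebyshev norm, with the subproblems solved by an exchange method, the same threshold holds even if one only asks for convergence from a dense set of starting points (Theorem 6.1).

## 2 General Convergence Theory

Models carry the Whitney $C^\infty$ topology (see [4]). In this topology, uniform closeness of all derivatives up to a fixed order defines a neighbourhood, and $C^\infty$–small perturbations with fixed compact support are small.

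We begin with the classical half, which is essentially contained in [11] and [12].

**Theorem 2.1** *If $\nabla f$ has rank $n$ everywhere, then $\sum_k\psi^2(x_k)<\infty$ for all data and every run under* (E) *or* (A).

**Proof:** The iterates stay in a compact level set, and $\|\nabla f(x)d\|\le2F(x)$. Thus the directions are bounded, and convexity of the norm gives
$$F(x+td)\le F(x)-tG(x)+Kt^2,\qquad 0\le t\le1,$$
with a constant $K$. Since $G$ is bounded, rule (A) reduces $F$ by at least a fixed multiple of $G^2$. Rule (E) does no worse. Now sum over $k$. ■

The main result is a converse. It and its consequence are proved in section 5.

**Theorem 2.2** *Fix any norm and rule* (E) *or* (A). *There is an open dense set of models for which the following are equivalent:*

1. *$\nabla f$ has rank $n$ everywhere.*
2. *The method is globally convergent for all data.*
3. *The method is globally convergent for a dense set of data.*

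**Theorem 2.3** *Fix any norm and rule* (E) *or* (A). *The set of problems $(f,y)$ for which the method is globally convergent contains an open dense set if $m\ge2n$. It is not dense if $n\le m<2n$.*

## 3 A Class of Singular Points

Let $\Sigma$ be the set where $\nabla f$ has rank less than $n$. We impose three conditions on a point $x^*\in\Sigma$.

**Axiom 3.1** *$\nabla f(x^*)$ has rank $n-1$. If $q^*$ spans its kernel and $R$ is its range, then*
$$h:=\nabla^2f(x^*)(q^*,q^*)\notin R.$$

Let $\Pi$ be the orthogonal projector onto $R$, and put
$$Hs:=(I-\Pi)\nabla^2f(x^*)(q^*,s),\qquad c:=Hq^*,\qquad p:=\operatorname{rank}H-1.$$
We scale $q^*$ so that $|c|=1$.

**Axiom 3.2** *Near $x^*$, the set $\Sigma$ is a smooth manifold of codimension $p+1$.*

**Axiom 3.3** *We have $f(x^*+\tau q^*)\ne f(x^*)$ for $\tau\neq0$. Furthermore, some $\hat a\in R$ satisfies $\|h+\tau\hat a\|>\|h\|$ for all $\tau>0$.*

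Such a point is called **simple of type $p$**. The second part of Axiom 3.3 is automatic for strictly convex norms.

Put $E:=(q^*)^\perp$. For $x$ near $x^*$ there is a unique $q(x)\in q^*+E$ with $\Pi\nabla f(x)q(x)=0$. The smooth map
$$e(x):=\nabla f(x)q(x)\in R^\perp$$
has the zero set $\Sigma$ near $x^*$, and $\nabla e(x^*)=H$. So Axiom 3.2 is automatic if $H$ maps onto $R^\perp$, i.e. if $p=m-n$. We then speak of a **cross–cap**. For $m=n$ this is a fold. The prototype, due to WHITNEY [13], is the origin for
$$W(u,z,v):=(u,\,z,\,vu,\,v^2/2),\qquad (u,z,v)\in\mathbf R^p\times\mathbf R^{n-p-1}\times\mathbf R.\tag{2}$$

A **norming functional** of $r\ne0$ is a linear functional $\ell$ of dual norm one with $\ell(r)=\|r\|$.

**Lemma 3.1** *If $m<2n$, every model with $\Sigma\ne\emptyset$ can be approximated by models having a simple point of type $m-n$.*

**Proof:** Take $x^*\in\Sigma$ and a kernel vector $q^*\neq0$. Small changes of $\nabla f(x^*)$ and $\nabla^2f(x^*)$ can be made by adding a polynomial times a fixed cutoff function.

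First make $h\ne0$, and choose a norming functional $\ell$ of $h$. Next change $\nabla f(x^*)$ on $E$ so that $\dim R=n-1$, $h\notin R$, and $\ell$ does not vanish on $R$. This is possible because $1\le n-1<m$. Any $\hat a\in R$ with $\ell(\hat a)>0$ then serves in Axiom 3.3. Since $\dim E\ge m-n$, a change of $\nabla^2f(x^*)(q^*,\cdot)$ on $E$ makes $H$ surjective.

The curve $\tau\mapsto f(x^*+\tau q^*)$ avoids $f(x^*)$ for small $\tau\ne0$ and for large $|\tau|$. As $m\ge2$, it has measure zero. We remove its remaining passages through $f(x^*)$ by adding a generic small vector times a cutoff function that equals one near these passages and vanishes near $x^*$. ■

## 4 Basic Lemmas

The symbol $o(1)$ denotes a quantity that is arbitrarily small once $(x,y)$ is close enough to a reference pair $(x^*,y^*)$, uniformly in the region under consideration. At a cross–cap the model may vary too, and is then required to be uniformly close to the given one with its derivatives up to order three. The objects $q^*,R,E,h,c$ and all derivatives taken at $x^*$ belong to the given model. We write $\Delta\phi:=\phi(x_+)-\phi(x)$.

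The first two lemmas do not use Axiom 3.3. Let $U$ be the $p$–dimensional space of vectors in the range of $H$ that are orthogonal to $c$.

**Lemma 4.1** *Near $x^*$ there are coordinates $(u,v,z)\in U\times\mathbf R\times\mathbf R^{n-p-1}$, vanishing at $x^*$, such that*
$$\nabla u\,q=0,\qquad\nabla z\,q=0,\qquad\nabla v\,q=1+o(1),\tag{3}$$
$$e=u+vc+o(1)\,(|u|+|v|).\tag{4}$$
*At a cross–cap, all nearby models have coordinates satisfying* (3) *and* (4) *that are $C^2$–close to these.*

**Proof:** Put $v:=c\cdot e$. Then $\nabla v(x^*)q^*=1$, so $(\Pi f,v)$ is a chart. Let $\pi(x)$ be the point with coordinates $(\Pi f(x),0)$, and let $u(x)$ be the orthogonal projection of $e(\pi(x))$ onto $U$. From $\nabla\pi(x^*)s=s-(c\cdot Hs)q^*$ we get
$$\nabla(u+vc)(x^*)=H.$$
Thus $(u,v)$ is a submersion. Since $u$ depends only on $\Pi f$, we can complete the chart by affine functions $z$ of $\Pi f$. This gives (3).

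The manifold $\{u=0,v=0\}$ contains $\Sigma$, and equals it near $x^*$ by Axiom 3.2. The map $e-u-vc$ vanishes there and has derivative $o(1)$. The mean value theorem gives (4).

At a cross–cap the same construction works for nearby models. Here $R^\perp=U\oplus\mathbf Rc$, so $e-u-vc$ vanishes on $\{v=0\}$, and (4) follows again. ■

We decompose directions as $d=d'+bq(x)$ with $d'\in E$, so that
$$\nabla f(x)d=\nabla f(x)d'+b\,e(x).\tag{5}$$
Since $\nabla f(x^*)$ maps $E$ isomorphically onto $R$ and $e\perp R$, Gauss–Newton directions at points $x\notin\Sigma$ have bounded $d'$ and bounded $b|e|$. We call $d$ **long** if $d'=O(1)$ and $1/b=o(1)$.

**Lemma 4.2** *Let $w:=\nabla^2u(x^*)(q^*,q^*)$. If $d$ is long and $tb^2=O(1)$, then*
$$\Delta v=(1+o(1))\,tb,\qquad \Delta u=t\left(\nabla u(x^*)d'+\tfrac12tb^2w+o(1)\right),\qquad\Delta z=O(t).$$

**Proof:** The step is $td=tb\,(q^*+o(1))$, and $tb=o(1)$. Apply Taylor's formula. By (3), the part $bq(x)$ of $d$ contributes nothing to the first order terms of $u$ and $z$. ■

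**Lemma 4.3** *Let $r$ have a norming functional $\ell$ with $\ell(h)>0$, and put $y^*:=f(x^*)-\lambda r$ with a sufficiently small fixed $\lambda>0$. If $d$ is long and $F(x+td)\le F(x)$, then $td=o(1)$.*

**Proof:** Put $\phi(\tau):=f(x^*+\tau q^*)-f(x^*)$. There is a $\tau_0>0$ such that $\ell(\phi(\tau))>0$ for $0<|\tau|\le\tau_0$. For $|\tau|\ge\tau_0$, Axiom 3.3 and the growth of $f$ bound $\|\phi(\tau)\|$ away from zero. Hence, for small $\lambda$,
$$\|\lambda r+\phi(\tau)\|>\|\lambda r\|\qquad\text{for all }\tau\ne0.$$
The points $x+td$ in question stay in a compact set. Their limit points lie on the line $x^*+\mathbf Rq^*$ and have error at most $\|\lambda r\|$, so they equal $x^*$. ■

The last lemma is a set–valued form of the usual Lyapunov–Perron argument.

**Lemma 4.4** *Let $T$ be a $C^1$ map with a fixed point $\xi^*$ at which all eigenvalues of $\nabla T$ have modulus greater than one. There are arbitrarily small compact convex neighbourhoods $\mathcal B$ of $\xi^*$, each with an $\epsilon>0$, for which the following holds.*

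*Let $\mathcal S$ be a metric space and $\mathcal V$ a compact convex set in a Euclidean space. Suppose that*

- *$(\xi,\sigma,\mathbf d)\mapsto(\xi_+,\sigma_+)$ is continuous on $\mathcal B\times\mathcal S\times\mathcal V$, with $\sigma_+\in\mathcal S$ and $|\xi_+-T(\xi)|\le\epsilon$;*
- *the sets $\mathcal D(\xi,\sigma)\subset\mathcal V$ are nonempty and convex, and $\mathcal D$ has closed graph.*

*Then for each $\sigma_0\in\mathcal S$ there is an infinite orbit with $\xi_k\in\mathcal B$ and $\mathbf d_k\in\mathcal D(\xi_k,\sigma_k)$ for all $k$.*

**Proof:** In a suitable norm, the local inverse $T^{-1}$ is a contraction. Take a small ball $\mathcal B$ in this norm, and choose $\epsilon$ so that $T^{-1}$ maps the closed $\epsilon$–neighbourhood of $\mathcal B$ into $\mathcal B$.

Given any sequence $(\xi_k,\mathbf d_k)$ in $\mathcal B\times\mathcal V$, define
$$\sigma_{k+1}:=\sigma_+(\xi_k,\sigma_k,\mathbf d_k),\qquad \epsilon_k:=\xi_+(\xi_k,\sigma_k,\mathbf d_k)-T(\xi_k).$$
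Assign to this sequence the set of all sequences $(\tilde\xi_k,\tilde{\mathbf d}_k)$ with
$$\tilde\xi_k=T^{-1}(\xi_{k+1}-\epsilon_k),\qquad\tilde{\mathbf d}_k\in\mathcal D(\xi_k,\sigma_k).$$
This correspondence maps the compact convex set $(\mathcal B\times\mathcal V)^{\mathbf N}$, with the product topology, into itself. It has closed graph and nonempty convex values. Every such correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [3], and a fixed point is the required orbit. ■

## 5 Failure of Global Convergence

**Theorem 5.1** *Fix any norm and rule* (E) *or* (A), *and let $x^*$ be simple of type $p$. For all data in a nonempty open set, some run stays outside $\Sigma$ and converges to a nonstationary point. If $p=m-n$, this holds with the same set of data for all models near $f$.*

The idea is to choose data for which the linearized problem becomes exactly solvable in the limit. Its solution is then asymptotically independent of the norm.

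**Proof:** *Step 1: the data.* The convex function $N(\tau):=\|h+\tau\hat a\|$ has $N'(\tau)>0$ at each point $\tau>0$ of differentiability. Choose such a $\tau$ so small that
$$1<\Lambda:=\frac{N(\tau)}{N(\tau)-\tau N'(\tau)}<\frac1{1-\gamma}\le2.$$
Put $a:=\tau\hat a$, $r:=h+a$ and $N:=\|r\|$. Every norming functional $\ell$ of $r$ has $\ell(\hat a)=N'(\tau)$, so
$$\ell(a)>0,\qquad\ell(h)=N/\Lambda.\tag{6}$$
Let $y^*:=f(x^*)-\lambda r$ as in Lemma 4.3. Because $a\in R$, (6) shows that $\psi(x^*)>0$ for these data. By continuity, all nearby points are nonstationary for all nearby problems.

*Step 2: the direction.* We work in a region where $v\ne0$ and $\eta:=u/v^2$ is bounded. There $e/v=c+o(1)$ by (4), so the region avoids $\Sigma$. Represent directions by $\mathbf d:=(d',bv)$. By (5), the linear map $\mathbf d\mapsto\nabla f(x)d$ tends to the injective map
$$\mathbf d\mapsto\nabla f(x^*)d'+(bv)\,c.$$
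Since $r\in c+R$, the limit takes the value $-\lambda r$ at a point $\mathbf d^*=(d'^*,-\lambda)$. Therefore all Gauss–Newton directions satisfy $\mathbf d=\mathbf d^*+o(1)$, and $G(x)=\lambda N+o(1)$. They form nonempty convex sets $\mathcal D(x)$, and $\mathcal D$ has closed graph.

For the rest of the proof, $\mathbf d$ may be any point of a small closed ball $\mathcal V$ around $\mathbf d^*$. We count the radius of $\mathcal V$ among the $o(1)$ terms.

*Step 3: the line search.* By Lemma 4.3, only steps $td=o(1)$ matter. Along them, $F(x+td)$ is the maximum of $\ell(f(x+td)-y)$ over those $\ell$ in the dual unit ball that lie within $o(1)$ of a norming functional of $r$. By (6), each of these functions of $t$ has initial slope $-\lambda N+o(1)$ and second derivative $b^2(N/\Lambda+o(1))$. So $F(x+td)$ is strictly convex in this range. With $\theta:=\lambda t/v^2$ we obtain
$$F(x+td)-F(x)=-\lambda Nt\left(1+o(1)-(1+o(1))\frac{\theta}{2\Lambda}\right).\tag{7}$$
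For $\theta$ in a compact subset of $(1,2)$, Lemma 4.2 yields
$$v_+=(1-\theta+o(1))\,v,\qquad \eta_+=\frac{\eta+\theta w_1+\theta^2w/2}{(\theta-1)^2}+o(1),\qquad\Delta z=O(v^2),\tag{8}$$
where $w_1:=\nabla u(x^*)d'^*/\lambda$.

*Step 4: rule* (E). The minimizing $t$ is unique, hence continuous in $(x,\mathbf d)$. By (7) it has $\theta=\Lambda+o(1)$. Up to $o(1)$, the map $\eta\mapsto\eta_+$ is then affine with factor $(\Lambda-1)^{-2}>1$.

Apply Lemma 4.4 with $\xi=\eta$ and
$$\mathcal S=\{(v,z):v\ne0,\ |v|+|z|\le\rho_0\}.$$
Here we first choose $\mathcal B$, then $\mathcal V$, and finally $\rho_0$ and the neighbourhood of the problem, so that $\mathcal D\subset\mathcal V$ and the error in $\eta_+$ is at most $\epsilon$. The set $\mathcal S$ is invariant by (8).

We obtain a run with bounded $\eta_k$, along which $v_k\to0$ geometrically. By (8) it converges to a point near $x^*$, which is nonstationary by Step 1. If $p=0$, there is no variable $\eta$, and every run starting in $\mathcal S$ behaves in this way.

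*Step 5: rule* (A). Put $\Theta:=2(1-\gamma)\Lambda\in(1,2)$. By (7) and Lemma 4.3, test (1) is passed if $\theta$ lies below $\Theta$ by a fixed margin, and failed if $\theta$ lies above $\Theta$ by a fixed margin.

Let $j\ge1$ be the smallest integer with $\theta^*:=1+\nu^{j/2}<\Theta$. Then $\Theta\le1+\nu^{(j-1)/2}$, and so
$$\theta^*<\Theta<\theta^*/\nu.\tag{9}$$
For the moment, *prescribe* the stepsizes by $t_+=\nu^jt$. Then (8) gives
$$\theta_+=\frac{\nu^j\theta}{(\theta-1)^2}+o(1).$$
The limiting map of $\xi=(\eta,\theta)$ has a fixed point with $\theta=\theta^*$. Its derivative there is triangular, with eigenvalues $\nu^{-j}$ and $-(\theta^*+1)/(\theta^*-1)$. Both have modulus greater than one.

Apply Lemma 4.4 as before, now with $\sigma=(t,\operatorname{sign}v,z)$, where $t$ is a power of $\nu$ and $\sqrt t+|z|\le\rho_0$. The pair $(\xi,\sigma)$ determines $x$. We obtain a convergent sequence of Gauss–Newton steps with all $\theta_k$ close to $\theta^*$. By (9), each prescribed $t_k$ passes (1) and all larger powers of $\nu$ fail. So the sequence is a run under (A). ■

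**Proof of Theorems 2.2 and 2.3:** Maps whose Jacobian has rank $n$ everywhere form an open set. By WHITNEY's immersion theorem this set is dense if $m\ge2n$ (see [4, Chapter II, §5]). With Theorem 2.1 this settles both theorems for $m\ge2n$.

Let $m<2n$. Call a model *bad* if global convergence fails on the product of a neighbourhood of it and a nonempty open set of data. Bad models form an open set, and for them all three statements of Theorem 2.2 are false. By Lemma 3.1 and Theorem 5.1, every model with $\Sigma\ne\emptyset$ can be approximated by bad ones. So the bad models and those of full rank together form the required open dense set. Bad models exist because (2) has $\Sigma\neq\emptyset$, and this proves Theorem 2.3. ■

Theorem 5.1 does not say how many starting points fail. For $p\le1$ we can say more.

**Theorem 5.2** *Let $x^*$ be simple of type $p$ and use rule* (E). *Assume that $p=0$, or that $p=1$ and the norm is Euclidean. Then for a nonempty open set of pairs $(y,x_0)$, every run converges to a nonstationary point. If $p=m-n$, this persists for all models near $f$.*

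**Proof:** The case $p=0$ is contained in Step 4 above. For $m=n$ it is the phenomenon observed in [9].

Let $p=1$. Identify $U$ isometrically with $\mathbf R$ so that $w\le0$. We have $\nabla u(x^*)=M\nabla f(x^*)$ with a nonzero linear form $M$ on $R$. Choose $a\in R$ with
$$Ma>0,\qquad \kappa:=1+a\cdot h=\tfrac23(1+|a|^2).$$
Along any ray the second condition is a quadratic equation for $|a|$ with a positive root. Since $(c+a)\cdot h=\kappa>0$, Lemma 4.3 applies to $r:=c+a$. For the resulting data $x^*$ is nonstationary, because $a\ne0$.

Put $\mu:=|a|\sqrt{2/\kappa}$ and $\varrho^2:=u^2+v^2$, and consider the region
$$u>0,\qquad \tfrac12<s:=\frac{|v|}{\mu u}<2.$$
There (4) and (5) give
$$\nabla f(x^*)d'=-\lambda a+o(1),\qquad b=-(1+o(1))\,\lambda v/\varrho^2.$$
The function $\frac12F^2(x+td)$ has initial slope $-|\nabla f(x)d|^2$. On the range $td=o(1)$ its second derivative is $b^2(\lambda\kappa+o(1))$. The exact stepsize therefore satisfies
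$$tb^2=\frac\lambda\kappa\left(|a|^2+\frac{v^2}{\varrho^2}\right)+o(1).$$
By Lemma 4.2,
$$v_+=-\frac12\left(v+\frac{\mu^2u^2}v\right)+o(u),\qquad -\Delta u\asymp t\asymp u^2,\qquad\Delta z=O(|\Delta u|).$$
Hence $s_+=\frac12(s+1/s)+o(1)$, and the region is invariant. If $u_0$ and $z_0$ are small, the run stays near $x^*$, we have $u_k\asymp1/k$, and $z_k$ converges. ■

## 6 A Specific Chebyshev Problem

Now let $\|.\|$ be the maximum norm. For $m>n$, call a Gauss–Newton direction **basic** if at least $n+1$ components of the linearized residual have maximal modulus. Outside $\Sigma$ basic directions exist, and exchange methods produce them. A unique minimizer is always basic.

**Theorem 6.1** *Let $n\le m<2n$, and use basic directions if $m>n$. There are a quadratic model $f_0$, depending on $\nu$ and $\gamma$, and a nonempty open set $\Omega\subset\mathbf R^n$ with the following property. For all $(f,y)$ near $(f_0,0)$, every run under* (E) *or* (A) *that starts in $\Omega$ converges to a nonstationary point. If $m\le n+1$, this holds for arbitrary stepsizes $t\in(0,1]$ satisfying* (1).

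We take $f_0:=\mathcal A\circ W$, with $W$ from (2), $p=m-n$, and an invertible affine map $\mathcal A$. First let $p\ge1$, and put
$$\theta_0:=\nu(1-\gamma),\quad\delta:=\frac{\theta_0}{200},\quad\kappa:=\frac{10^3}{\delta^2},\quad\epsilon:=\frac{\theta_0}{10n\kappa},\quad K:=\frac{10^3\kappa}\delta.$$
For $(X,Y,Z)\in\mathbf R^{n-1}\times\mathbf R^p\times\mathbf R$, the $m$ components of $\mathcal A(X,Y,Z)$ are
$$A_j\pm B_j\ \ (1\le j\le p),\qquad A_j\ \ (p<j<n),\qquad C,$$
where $A,B,C$ are uniquely determined by
$$\begin{aligned}
X_1&=A_1-3-\kappa Z, & X_j&=K\left(A_j-\tfrac12A_1-\tfrac12C\right)\quad(j\ge2),\\
Y_1&=B_1+1-\delta, & Y_j&=B_j-\tfrac12B_1\quad(j\ge2),\\
Z&=C-1+\epsilon\textstyle\sum_jA_j.
\end{aligned}\tag{10}$$
With $B_j:=0$ for $j>p$, the norm of this vector is the largest of $|C|$ and the numbers $|A_j|+|B_j|$.

The next lemma solves the limiting linear subproblem.

**Lemma 6.1** *Let $\zeta=(\zeta_2,\dots,\zeta_p)$ and $\omega$ satisfy*
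$$|\zeta|\le1/10,\qquad|\omega|\le\delta/10.\tag{11}$$
*Let $(D,\beta)\in\mathbf R^{n-1}\times\mathbf R$ be a basic minimizer of $\|\mathcal A(D,\beta(1,\zeta),\beta\omega)\|$, with value $\mu$, and put $\hat D:=(D_2,\dots,D_p)$. Then $\mu\le1$, $|D_1|\le\kappa$, and one of the following holds:*

- *(a) $-\delta\le\beta\le-0.7\delta$, $\ \omega\ge-(n-1)\epsilon$, and $\hat D=-K|\beta|\zeta$.*
- *(b) $1/2\le\beta\le2$, $\ \omega\le(n-1)\epsilon$, and $|\hat D|\le K\beta|\zeta|$. If $\omega<-(n-1)\epsilon$, then $\hat D=-K\beta\zeta$.*

**Proof:** We can use $A$ and $\beta$ as free variables, with
$$B_1=\beta-1+\delta,\qquad B_j=\tfrac12B_1+\zeta_j\beta\ \ (2\le j\le p),\qquad C=1+\omega\beta-\epsilon\textstyle\sum_j A_j.$$
The choice $A=0$, $\beta=0$ shows that $\mu\le1$. So every minimizer has $|\beta|\le2$, $|A_j|\le1$ and $\mu\ge C\ge1-0.3\delta$.

Every minimizer has $C=\mu$. Otherwise a short move towards $A=0$, $\beta=1-\delta$ would reduce the norm. Consequently
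$$A_j=\mu-|B_j|\qquad\text{for all }j,$$
since increasing an $A_j$ would otherwise give a minimizer with $C<\mu$. For the same reason, $\beta$ minimizes
$$\omega\beta+\epsilon\textstyle\sum_j|B_j|$$
subject to $|B_j|\le\mu$ for all $j$. Only the constraint for $j=1$ matters, because it implies $|B_j|\le\mu/2+1/5<\mu$ for $j\ge2$. Thus $\beta$ ranges between $\beta_\pm:=1-\delta\pm\mu$, where $-\delta\le\beta_-\le-0.7\delta$. The term $\epsilon\sum|B_j|$ has slope at most $(n-1)\epsilon$ in modulus. Hence $\beta=\beta_-$ if $\omega>(n-1)\epsilon$, and $\beta=\beta_+$ if $\omega<-(n-1)\epsilon$.

If $\beta_-<\beta\le1/2$, then $A_j>0>B_j$ for all $j\le p$. None of the $p$ components $A_j+B_j$ is then extremal, and the minimizer is not basic. So $\beta=\beta_-$ or $\beta>1/2$.

Finally, (10) gives
$$D_1=A_1-3-\kappa\beta\omega,\qquad D_j=K\left(\tfrac12|B_1|-|B_j|\right)\quad(2\le j\le p).$$
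This implies $|D_1|\le\kappa$ and $|D_j|\le K|\beta\zeta_j|$. At $\beta=\beta_\pm$, the numbers $B_1$, $B_j$ and $\beta$ have the same sign, and then $D_j=-K|\beta|\zeta_j$. ■

**Proof of Theorem 6.1:** Let $p\ge1$. We apply Lemmas 4.1 and 4.2 to $\mathcal A^{-1}\circ(f-y)$, regarded as a perturbation of $W$ at $x^*=0$. For $W$ itself the coordinates are those of (2), and $w=0$. Consider points near the origin at which $u_1>0$ and
$$\zeta:=(u_2,\dots,u_p)/u_1,\qquad\omega:=v/u_1$$
satisfy (11). Write $d'=(D,0)$ and $\beta:=bu_1$.

By (4) and (5), $(D,\beta)$ is bounded and the linear subproblem tends to that of Lemma 6.1. Limits of basic minimizers are basic minimizers. So $(\zeta,\omega,D,\beta)$ lies within $o(1)$ of a quadruple described by that lemma. In particular, $d$ is long.

*Step 1: the stepsize.* At the origin the only extremal component of the residual is
$$L:=A_1-B_1=4-\delta+X_1+\kappa Z-Y_1.$$
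Thus $F\ge L$ everywhere, with equality near the origin. Since $\partial L/\partial u_1=1+o(1)$, no point near the origin is stationary. As $W$ is quadratic,
$$L(x+td)=F(x)-St+\tfrac12(\kappa+o(1))\,b^2t^2$$
holds uniformly for all $t\ge0$. Here $S=\beta-D_1-\kappa\omega\beta+o(1)$. The number $F(x)-S$ is a component of the linearized residual, so $2\le G\le S\le5$.

Put $\theta:=\kappa b^2t$. Descent requires $\theta\le11$, test (1) is passed for $\theta\le1-\gamma$, and rule (E) gives $\theta=S+o(1)$. Under both rules, therefore,
$$\theta_0\le\theta\le11,\qquad\Delta F\le-\gamma t.\tag{12}$$
It follows that $t\asymp u_1^2$ and $\Delta u_1=O(u_1^2)$. So $u_1$ stays positive.

*Step 2: approach to $\Sigma$.* Let $\rho:=u_1+\frac\kappa2v^2-u_1v=(1+o(1))u_1$. Lemma 4.2 gives
$$\Delta\rho=t\left(D_1+\kappa\omega\beta-\beta+\tfrac\theta2+o(1)\right)=\Delta F+o(t)\le-\tfrac\gamma2t,\qquad\Delta z=O(t).\tag{13}$$
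Thus a run starting close enough to the origin stays close to it as long as (11) holds. We show that (11) holds forever if initially $|\omega|<\delta/10$ and $|\zeta|<1/50$.

*Step 3: the variable $\omega$.* By Lemma 4.2,
$$\Delta\omega=(1+o(1))\frac\theta{\kappa\beta},\qquad\text{so}\qquad|\Delta\omega|\le\frac{23}{\kappa\delta}<\frac\delta{20}.\tag{14}$$
If $|\omega|\ge n\epsilon$, then $\Delta\omega$ and $\omega$ have opposite signs by Lemma 6.1. Since $n\epsilon<\delta/20$, the bound $|\omega|\le\delta/10$ is preserved in either case.

*Step 4: the variable $\zeta$.* Call a step *exceptional* if $|\omega|<n\epsilon$ and $\beta>0$, and *regular* otherwise. Lemma 4.2 gives
$$\Delta\zeta=\frac t{u_1}\left(\hat D-D_1\zeta+o(1)\right).$$
Put $\chi:=Kt|\beta|/u_1$. Then $\chi=(1+o(1))Ku_1|\Delta\omega|=o(1)$. By the choice of $K$, the terms $-D_1\zeta+o(1)$ have modulus at most $10^{-3}K|\beta|$. For $|\zeta|\ge1/100$, Lemma 6.1 now yields
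$$|\zeta_+|\le\begin{cases}(1-0.8\chi)\,|\zeta|&\text{in a regular step,}\\ (1+1.2\chi)\,|\zeta|&\text{in an exceptional step.}\end{cases}$$

By (12) and (14), an exceptional step has $\theta_0/(3\kappa)\le\Delta\omega\le23/\kappa$, so it ends at $\omega>n\epsilon$. The next step is therefore regular and belongs to case (a). It has
$$|\Delta\omega|\ge\frac{\theta_0}{2\kappa\delta}=\frac{100}\kappa,$$
and so its $\chi$ is at least four times that of the exceptional step.

Divide the run into blocks, each consisting of a single regular step or of an exceptional step and its successor. A block starting with $|\zeta|\ge1/50$ does not increase $|\zeta|$, and each step changes $\zeta$ by $o(1)$. Hence $|\zeta|\le1/50+o(1)$ throughout.

Thus (11) holds for the whole run. By (13) and $t\asymp\rho^2$ we have $\rho_k\asymp1/k$, and $z_k$ converges. The run tends to a nonstationary point of $\Sigma$. For $\Omega$ take a small ball whose closure satisfies the strict initial conditions in the coordinates (2). It then satisfies them for all nearby problems.

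If $p=1$, Step 4 is void, and the lower bound on $\theta$ is not needed to keep the run near the origin. By (13), $\sum t_k<\infty$, so $u_k$ and $z_k$ converge. Either $u_k\to0$, and then $v_k\to0$, or the directions are bounded. In both cases the run converges.

*Step 5: the case $p=0$.* Let $\mathcal A(X,Z)$ have the components
$$L:=3+X_1+20Z,\qquad X_2,\dots,X_{n-1},\qquad1+Z.$$
For $v\ne0$ the linearized residual vanishes. Thus $bv=-1+o(1)$ and $G=S=3+o(1)$. As in Step 1, descent requires $\theta:=20b^2t\le7$. By Lemma 4.2,
$$\Delta v=-(1+o(1))\,\theta v/20,\qquad|\Delta x|=O(|\Delta v|).$$
So $v_k$ keeps its sign and decreases in modulus. The run has total length $O(|v_0|)$ and converges to a point near the origin, where no point is stationary. ■

## 7 Consequences and Limitations

Theorem 2.3 concerns generic models. A symmetry can force simple points however large $m$ is. The model
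$$f_i(x)=e^{ix_1}+e^{ix_2},\qquad 1\le i\le m,$$
of JENNRICH and SAMPSON [6] is among the test problems of [12]. Its set $\Sigma$ is the diagonal, with kernel direction $(1,-1)$. The vectors $(ie^{ix_1})_i$ and $(i^2e^{ix_1})_i$ are independent, so for a strictly convex norm every diagonal point is simple of type $0$. This $f$ is not proper. However, Theorem 5.2 uses properness only in Lemma 4.3, on a double cone around the kernel line, where it does hold. So for every $m\ge2$, exact line search fails on an open set of data and starting points.

For $m=n+1$, the traps in the two classical norms are of different kinds. In the least squares trap of Theorem 5.2, the coefficient $b$ changes sign continuously along each step. A suitable shorter step reaches a point with $b=0$, where $d$ is bounded and the next step reduces $F$ by a fixed amount. In the Chebyshev trap, basic directions jump across $b=0$, and no stepsizes satisfying (1) can escape.

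The run in Theorem 5.1 comes from a fixed point argument. If the norm is not strictly convex, it may depend on a particular choice among the minimizers $d$. For least squares with $n+2\le m<2n$, we have not shown that the failing starting points have positive measure, and the same applies to rule (A) for least squares in general. Whether generic problems of these kinds converge from almost every starting point is not decided here.
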